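# An optimal mistake bound for importance weighted online learning with a cascade of Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear classification in which each mistake costs the importance weight of its example. Supeesun and Fakcharoenphol bound the cost of a weighted Perceptron by $L+c_{max}C+\sqrt{c_{max}LC}$. Here $L$ is the weighted hinge loss of a competitor, $C$ is its normalized squared norm, and $c_{max}$ is the largest weight. We give two results.

The first is a deterministic algorithm, with no parameters, whose cost is at most $L+10K_C$, where $K_C$ is an interpolation norm of the weights. It always satisfies the earlier bound. It also satisfies that bound with $c_{max}C$ replaced by a constant times the *sum of the $C$ largest weights*. Both guarantees extend to multiclass problems.

The second is that, for every sequence of weights and every $C$, the value $K_C$ is exactly the minimax excess cost of deterministic algorithms that are told both in advance. Our algorithm is therefore optimal up to a factor of 10, with no logarithmic loss. Some factor larger than 1 is unavoidable, and the weighted Perceptron itself can be worse than optimal by a factor of order $\sqrt C$.

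## 1 Introduction

In many applications of machine learning, some errors are far more expensive than others. A common model attaches an importance weight to every example. In the online version, the classifier sees an instance and predicts its label. Only then is it told the true label and the weight, which it pays if the prediction was wrong.

Supeesun and Fakcharoenphol [14] analyze a Perceptron that scales each update by the weight of the example. Their bound is the unweighted bound of Gentile [7], with the complexity $C$ of the competitor multiplied by the largest weight. (See Theorem 1.) A single expensive example is thus charged $C$ times. This matters when the weights are very uneven, as with transaction amounts or inverse sampling probabilities.

In this paper we find the correct dependence on the weights, for every sequence of weights, and give an algorithm that attains it up to an absolute constant. (See Theorems 2 and 3.) Roughly, each of the $C$ heaviest examples is paid for once, and the others contribute $\sqrt C$ times their Euclidean norm.

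If the weights and $C$ were known beforehand, it would suffice to truncate the weights at a suitable threshold. The difficulty is that this threshold depends on future weights, and differs from one competitor to another. We run one learner for each threshold and arrange the learners in a chain, each correcting the output of the one below it. The price of passing a good prediction up the chain is a geometric series, so it does not grow with the length of the chain.

### 1.1 Organization

Section 2 gives the definitions, reviews earlier work, and states our results. Section 3 presents and analyzes the algorithm for two classes, and Section 4 extends it to many classes. Section 5 proves the lower bounds.

## 2 Problem setting

The input is a sequence $S=((\mathbf x_1,y_1,c_1),\dots,(\mathbf x_m,y_m,c_m))$ with instances $\mathbf x_t\in\mathbb R^n$, labels $y_t\in\mathcal Y$, and weights $c_t\ge0$. In round $t$ the algorithm sees $\mathbf x_t$, predicts $\hat y_t$, and then sees $y_t$ and $c_t$. Let $M$ be the set of rounds with $\hat y_t\ne y_t$, and let $Loss(S)=\sum_{t\in M}c_t$. We write $\mathbf c$ for the vector of weights, $\mathbf c_M$ for its restriction to $M$, and $c_{max}$ for its largest entry. The norm $\|\cdot\|$ is Euclidean.

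### 2.1 Binary classification

Here $\mathcal Y=\{-1,+1\}$, and we set $\mathrm{sgn}(0)=-1$. The hinge loss of a score $q$ in round $t$ is $\phi_t(q)=(1-y_tq)_+$. For a competitor $\mathbf u\in\mathbb R^n$, let
$$L(\mathbf u)=\sum_{t=1}^m c_t\,\phi_t(\langle\mathbf u,\mathbf x_t\rangle),\qquad R=\max_t\|\mathbf x_t\|,\qquad C=R^2\|\mathbf u\|^2 .$$
We call $Loss(S)-L(\mathbf u)$ the *excess cost*.

### 2.2 Multiclass classification

Here $\mathcal Y$ is a known finite set and $\Phi(\mathbf x,r)\in\mathbb R^d$ is a known feature map. A vector $\mathbf u\in\mathbb R^d$ gives the score vector $\mathbf u[\mathbf x]=(\langle\mathbf u,\Phi(\mathbf x,r)\rangle)_{r\in\mathcal Y}$. The hinge loss of a score vector $q$ is
$$\phi_t(q)=\Big(1-q_{y_t}+\max_{r\ne y_t}q_r\Big)_+ .$$
Let $|\mathbf x|=\max_{r,r'}\|\Phi(\mathbf x,r)-\Phi(\mathbf x,r')\|$. We define $L(\mathbf u)=\sum_tc_t\phi_t(\mathbf u[\mathbf x_t])$, $R=\max_t|\mathbf x_t|$, and $C=R^2\|\mathbf u\|^2$. The multi-vector method is the case where $\Phi(\mathbf x,r)$ places $\mathbf x$ in the $r$-th of $|\mathcal Y|$ blocks, so that $|\mathbf x|=\sqrt2\|\mathbf x\|$.

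### 2.3 Previous work

The Importance Weighted Perceptron (IWP) starts from $\mathbf w=0$, predicts $\mathrm{sgn}\langle\mathbf w,\mathbf x_t\rangle$, and adds $c_ty_t\mathbf x_t$ to $\mathbf w$ after a mistake.

**Theorem 1 ([14], Theorem 3)** *For every $S$ and every $\mathbf u$ with $L(\mathbf u)\le L$, the IWP satisfies*
$$Loss(S)\le L+c_{max}C+\sqrt{c_{max}LC}.$$

The same paper carries this bound over to the multiclass framework of Fink, Shalev-Shwartz, Singer, and Ullman [6].

The sharpest earlier bound of this type that we know follows by applying Lemma 1 of Mohri and Rostamizadeh [12] to the instances $c_t\mathbf x_t$. The final vector of the IWP has $\|\mathbf w\|^2\le\sum_{t\in M}c_t^2\|\mathbf x_t\|^2$, and hence
$$Loss(S)-L(\mathbf u)\le\langle\mathbf u,\mathbf w\rangle\le\|\mathbf u\|\Big(\sum_{t\in M}c_t^2\|\mathbf x_t\|^2\Big)^{1/2}.\tag{1}$$
This still charges a heavy example of norm $R$ a total of $\sqrt C$ times.

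Karampatziakis and Langford [11] design updates for large weights. Their regret analysis is for unit weights, and Chen and Orabona [2] later show that these updates improve on the regret bound of gradient descent. The updates require a learning rate. Van Erven, Sachs, Koolen, and Kotłowski [5] filter out extreme gradients. They assume a bounded domain and a known bound on the number of outliers, and they measure regret only on the other rounds. Randomized prediction, which we do not use, permits a better dependence on $L$, as van der Hoeven [8] shows for unweighted examples.

Several ingredients of our algorithm are known. Capping the size of an update appears in the PA-I algorithm of Crammer *et al.* [3]. Chaining learners at geometrically spaced scales is used by Kapralov and Panigrahy [10] and by Daniely and Mansour [4], where the scales are time scales. Each link of our chain rescales its input, adds a correction, and clips the result, as in the online gradient boosting of Beygelzimer, Hazan, Kale, and Luo [1]. In our chain, the links differ in how they truncate the weights.

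### 2.4 Our results

For $C\ge0$, define
$$K_C(\mathbf c)=\max\Big\{\sum_tz_tc_t:\ 0\le z_t\le1,\ \sum_tz_t^2\le C\Big\},$$
$$W_C(\mathbf c)=\max\Big\{\sum_tz_tc_t:\ 0\le z_t\le1,\ \sum_tz_t\le C\Big\}.$$
For integer $C$, the value $W_C$ is the sum of the $C$ largest weights, and always $W_C\le c_{max}C$. The value $K_C$ is the $K$-functional between $\ell_1$ and $\ell_2$, written in dual form. Up to an absolute factor, it is the sum of the $\lfloor C\rfloor$ largest weights plus $\sqrt C$ times the Euclidean norm of the others [9, 13]. Our proofs do not use this description.

**1. An improvement of Theorem 1.** We call our algorithm the Cascaded Perceptron (CP). It is deterministic and is given none of $R$, $C$, $L$, $m$, or the weights in advance. After $N$ mistakes it uses $O(n\log(N+2))$ memory and arithmetic operations per round.

**Theorem 2** *For every $S$ and every $\mathbf u$ with $L(\mathbf u)\le L$, the CP satisfies*
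$$Loss(S)\le L+10K_C(\mathbf c_M),$$
*and also*
$$Loss(S)\le L+\Gamma+\sqrt{L\Gamma},\qquad\text{where }\ \Gamma=\min\{c_{max}C,\ 100\,W_C(\mathbf c_M)\}.$$

The second bound is never larger than that of Theorem 1, constants included. The first implies that for every set $O$ of rounds, chosen in hindsight,
$$Loss(S)\le L+10\sum_{t\in O}c_t+10\Big(C\sum_{t\in M\setminus O}c_t^2\Big)^{1/2}.$$

**2. Optimality.** Fix $\mathbf c$ and $C>0$. The *worst-case excess* of an algorithm is the supremum of its excess cost over all sequences with weights $\mathbf c$ and all $\mathbf u$ with $R^2\|\mathbf u\|^2\le C$. By Theorem 2, the CP has worst-case excess at most $10K_C(\mathbf c)$.

**Theorem 3**

*(a) If $n\ge m$, the least worst-case excess of a deterministic algorithm that knows $\mathbf c$ and $C$ is exactly $K_C(\mathbf c)$.*

*(b) If $C$ is an integer and $n\ge2C$, every deterministic algorithm has worst-case excess at least $K_C(\mathbf c)/\sqrt2$, whatever the value of $m$.*

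*(c) If $C\ge2$ is an integer and $n\ge C$, every algorithm, even a randomized one, has expected cost at least $W_C(\mathbf c)/4$ on some sequence with weights $\mathbf c$ that admits a competitor with $L(\mathbf u)=0$ and $R^2\|\mathbf u\|^2\le C$.*

*(d) If $n\ge2$, no single deterministic algorithm has worst-case excess at most $1.03\,K_C(\mathbf c)$ for all $\mathbf c$ and $C$.*

A better analysis of the IWP could not give Theorem 2.

**Theorem 4** *For arbitrarily large $C$ there is a sequence in $\mathbb R^2$, with $L=0$, on which the bound of Theorem 1 is $\Theta(C^2)$, the IWP pays $\Theta(C^{3/2})$, and the CP pays $O(C)$.*

## 3 Importance weighted binary classification

We describe the algorithm, prove four lemmas, and combine them into a slightly more general theorem from which Theorem 2 follows.

### 3.1 The algorithm

A *level* is a number $\mu=2^j$ with $j\in\mathbb Z$. Level $\mu$ stores a vector $\mathbf v^\mu$ and a scalar $a^\mu$. The algorithm also stores a vector $\mathbf w$, scalars $\beta,\rho,H,V,D$, and a counter $t$. Everything is initially zero. Let $\mathrm{clip}(q)=\max\{-1,\min\{1,q\}\}$.

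**Prediction.** Given $\mathbf x$, let $\bar\rho=\max\{\rho,\|\mathbf x\|\}$.

1. Going up through the levels, compute
$$q^\mu=(1+a^\mu)\,p^{\mu/2}+\frac{\langle\mathbf v^\mu,\mathbf x\rangle}{\bar\rho^2},\qquad p^\mu=\mathrm{clip}(q^\mu),$$
starting from $p^\mu=0$ below all levels with nonzero state. A level with zero state copies its input, so $p^\mu$ is constant for large $\mu$. Call this value $p$.
2. The round is *advised* if $H>0$ and $HD\ge V+H^2$, and *plain* otherwise. Let $b=p$ in an advised round and $b=0$ in a plain round.
3. Predict $\mathrm{sgn}\big(\langle\mathbf w,\mathbf x\rangle/\bar\rho^2+\beta b\big)$.

**Update.** If the prediction is correct or the weight $c$ is zero, nothing changes. Otherwise, with $y$ the true label, do the following in order.

4. Set $t\leftarrow t+1$, $\rho\leftarrow\bar\rho$, $H\leftarrow\max\{H,c\}$, and $V\leftarrow V+c^2$. If the round was plain, set $D\leftarrow D+c$.
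5. Set $\mathbf w\leftarrow\mathbf w+cy\mathbf x$. Replace $\beta$ by the point of $[0,H/2]$ nearest to $\beta+cyb$.
6. Let $\Lambda_t$ be the set of levels with $H/(4t)\le\mu<2H$. For each $\mu\in\Lambda_t$ such that $q^\mu$ has positive hinge loss, set
$$(\mathbf v^\mu,a^\mu)\leftarrow(\mathbf v^\mu,a^\mu)+\min\{1,c/\mu\}\,\big(y\mathbf x,\ yp^{\mu/2}\big).$$
Reset every level outside $\Lambda_t$ to zero.

If $\bar\rho=0$, then $\mathbf x$ and all stored vectors are zero. Here and in the analysis we read $0/0$ as $0$. Only the levels of $\Lambda_t$ need to be stored, and there are at most $\log_2t+4$ of them. This gives the claimed running time.

The vector $\mathbf w$ is updated as in the IWP, and the output of the chain serves as one extra feature. Step 2 admits this feature only when there is enough slack in the bound of Theorem 1 to pay for it. If all weights are equal, every round is plain and the CP is the ordinary Perceptron.

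### 3.2 The analysis

Rounds without an update cost nothing and do not affect the state. We discard them and number the remaining rounds $1,\dots,N$, assuming $N\ge1$. A subscript $t$ on a stored quantity means its value after update $t$. The scores computed in round $t$ are $q_t^\mu,p_t^\mu,p_t,b_t$.

Let $B_t=\sum_{i\le t}c_i$, so that $Loss(S)=B_N$. In this subsection $K_C$ and $W_C$ refer to $(c_1,\dots,c_N)$. We write $c\wedge\mu=\min\{c,\mu\}$, and for $\tau>0$ we define
$$g_\tau(c)=\frac{c^2}{\max\{c,\tau\}},\qquad X(\tau)=\sum_{t=1}^Ng_\tau(c_t),\qquad Y(\tau)=\sum_{t=1}^N(c_t-\tau)_+ .$$

**Lemma 1**

*(a) $K_C\ge\sqrt{\min\{C,1\}V_N}$. In particular, $K_C\ge H_N$ when $C\ge1$.*

*(b) $K_C\le\sqrt{W_CB_N}$.*

*(c) If $0<C<N$, there is $\tau>0$ with $\sum_t(c_t\wedge\tau)^2=C\tau^2$. For this $\tau$ we have $\tau C+Y(\tau)=X(\tau)\le K_C$.*

**Proof:** For (a), take $z_t=c_t\sqrt{\min\{C,1\}/V_N}$.

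For (b), if $z$ is feasible for $K_C$, then $(z_t^2)_t$ is feasible for $W_C$. Thus $(\sum z_tc_t)^2\le(\sum z_t^2c_t)(\sum c_t)\le W_CB_N$.

For (c), let $z_t=\min\{1,c_t/\tau\}$. The sum $\sum z_t^2$ is continuous in $\tau$, equals $N$ for small $\tau$, and tends to $0$ as $\tau\to\infty$. So it equals $C$ for some $\tau$. Now sum the identity $z_tc_t=g_\tau(c_t)=\tau z_t^2+(c_t-\tau)_+$ over $t$. ∎

The next lemma concerns steps 2–5. The extra feature does not spoil the usual bounds on $\mathbf w$, and on the rounds where the CP errs, the chain cannot do much better than the score zero. Let $P_t=\|\mathbf w_t\|^2/\rho_t^2$.

**Lemma 2**

*(a) For all $t$, $P_t\le H_tB_t$ and $P_t\le2V_t$.*

*(b) Let $\tau>0$ and $0\le s\le N$, and suppose that $H_t\ge\tau$ for all $t>s$. Then*
$$\sum_{t>s}c_t\big(1-\phi_t(p_t)\big)\le3X(\tau)+\tfrac32H_N+\tau .$$

**Proof:** Round $t$ is a mistake, so $y_t(\langle\mathbf w_{t-1},\mathbf x_t\rangle/\rho_t^2+\beta_{t-1}b_t)\le0$. Since $\rho_t\ge\rho_{t-1}$ and $\rho_t\ge\|\mathbf x_t\|$, expanding $\|\mathbf w_t\|^2$ gives
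$$P_t\le P_{t-1}+c_t^2-2\beta_{t-1}c_ty_tb_t.\tag{2}$$
Thus $P$ grows by at most $c_t^2$ in a plain round, and by at most $c_t^2+H_{t-1}c_t$ in an advised round. Summing,
$$P_t\le V_t+H_t(B_t-D_t).\tag{3}$$

We prove $P_t\le H_tB_t$ by induction. Write $H=H_{t-1}$, $B=B_{t-1}$, and $c=c_t$. In a plain round, $P_t\le HB+c^2\le H_tB_t$. In an advised round, (3) and the test in step 2 give $P_{t-1}\le HB-H^2$, so
$$P_t\le HB+H(c-H)+c^2 .$$
If $c\le H$, this is at most $H(B+c)$. If $c>H$, then since $H\le B$ it is at most $HB+B(c-H)+c^2=c(B+c)$. In both cases $P_t\le H_tB_t$.

Next let $o_t=(\beta_{t-1}+c_ty_tb_t-H_t/2)_+$ be the overflow in step 5. By considering $o_t=0$ and $o_t>0$ separately, we get
$$\beta_t^2+H_to_t\le(\beta_{t-1}+c_ty_tb_t)^2,\qquad c_ty_tb_t\le\beta_t-\beta_{t-1}+o_t.\tag{4}$$
Adding the first inequality to (2) yields $P_t+\beta_t^2+H_to_t\le P_{t-1}+\beta_{t-1}^2+2c_t^2$. Hence
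$$P_t+\sum_{i\le t}H_io_i\le2V_t\qquad\text{for all }t,\tag{5}$$
which completes (a).

For (b), note that by (5) all partial sums of the sequence $2c_t^2-H_to_t$ are nonnegative. The numbers $\omega_t=1/\max\{H_t,\tau\}$ are positive and nonincreasing. Summation by parts therefore gives
$$\sum_t\omega_tH_to_t\le2\sum_t\omega_tc_t^2\le2X(\tau).$$
Since $\omega_tH_t=1$ for $t>s$, the second inequality in (4) gives $\sum_{t>s}c_ty_tb_t\le H_N/2+2X(\tau)$. In an advised round $1-\phi_t(p_t)\le y_tb_t$, and in a plain round $b_t=0$. So the advised rounds contribute at most $H_N/2+2X(\tau)$ to the sum in (b).

A plain round contributes at most its weight. Let $j$ be the last plain round after $s$, if there is one. We have $c_j\le g_\tau(c_j)+\tau$. If $j>s+1$, then $H_{j-1}\ge\tau>0$, and the failure of the test in step 2 gives
$$D_{j-1}<\frac{V_{j-1}}{H_{j-1}}+H_{j-1}\le\sum_{t<j}g_\tau(c_t)+H_N .$$
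In either case, the plain rounds after $s$ weigh at most $X(\tau)+H_N+\tau$ in total. Adding the two contributions proves (b). ∎

We now turn to the chain. The analysis of a single level is the standard one for gradient descent.

**Lemma 3** *Let $I$ be an interval of rounds such that $\mu\in\Lambda_t$ for all $t\in I$, and such that level $\mu$ has zero state when $I$ begins. For $\alpha\in\mathbb R$ and $\mathbf u\in\mathbb R^n$, put $q_t^\star=(1+\alpha)p_t^{\mu/2}+\langle\mathbf u,\mathbf x_t\rangle$. Then*
$$\sum_{t\in I}(c_t\wedge\mu)\big(\phi_t(p_t^\mu)-\phi_t(q_t^\star)\big)\le\frac\mu2\big(\alpha^2+R^2\|\mathbf u\|^2\big)+\sum_{t\in I}\frac{(c_t\wedge\mu)^2}\mu .$$

**Proof:** Let $\gamma_t=\min\{1,c_t/\mu\}$, let $J=\{t\in I:\phi_t(q_t^\mu)>0\}$, and let $\Psi_t=\|\mathbf v_t^\mu\|^2/\rho_t^2+(a_t^\mu)^2$. For $t\in I\setminus J$ we have $\Psi_t\le\Psi_{t-1}$. For $t\in J$, expanding the squares gives
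$$\Psi_t\le\Psi_{t-1}+2\gamma_ty_t\big(q_t^\mu-p_t^{\mu/2}\big)+2\gamma_t^2 .$$
Let $\mathbf v,a,\Psi$ be the values at the end of $I$. By the update rule and $\rho_t\le R$,
$$\sum_{t\in J}\gamma_ty_t\big(q_t^\star-p_t^{\mu/2}\big)=\langle\mathbf u,\mathbf v\rangle+\alpha a\le\tfrac12\Psi+\tfrac12\big(\alpha^2+R^2\|\mathbf u\|^2\big).$$
Bounding $\Psi$ by the sum of its increments, we obtain
$$\sum_{t\in J}\gamma_ty_t(q_t^\star-q_t^\mu)\le\tfrac12\big(\alpha^2+R^2\|\mathbf u\|^2\big)+\sum_{t\in J}\gamma_t^2 .$$
Note that $\phi_t(\mathrm{clip}(q))=\min\{\phi_t(q),2\}$. For $t\in J$ we thus have $\phi_t(p_t^\mu)\le1-y_tq_t^\mu$, while $\phi_t(q_t^\star)\ge1-y_tq_t^\star$. For $t\in I\setminus J$ we have $\phi_t(p_t^\mu)=0\le\phi_t(q_t^\star)$. Multiplying by $\mu$ finishes the proof. ∎

The first term on the right vanishes when a level is compared with its own input. The main lemma uses this to show that the chain competes at every threshold at once.

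**Lemma 4** *Let $\lambda$ be a level, and let $s$ be the number of rounds with $2H_t\le\lambda$. For every $\mathbf u$,*
$$\sum_{t>s}c_t\big(\phi_t(p_t)-\phi_t(\langle\mathbf u,\mathbf x_t\rangle)\big)\le\frac\lambda2(C+1)+2\sum_{t>s}g_\lambda(c_t)+3Y(\lambda)+\frac{H_N}2 .$$

**Proof:** Let $A_t$ be the set of levels $\mu\ge\lambda$ that belong to all of $\Lambda_t,\dots,\Lambda_N$. This set is empty for $t\le s$. When it is nonempty, it consists of consecutive levels, and its largest member $\kappa$ is the largest level below $2H_t$. Thus $\kappa\ge H_t\ge c_t$. Also $p_t^\kappa=p_t$, because all higher levels have zero state.

For each $\mu\ge\lambda$, the set $I_\mu=\{t:\mu\in A_t\}$ is a final segment of the rounds. If it is nonempty, then either it begins at round 1, or level $\mu$ was reset in the preceding round. So Lemma 3 applies to $I_\mu$. We use it with $\alpha=-1$ and the given $\mathbf u$ for $\mu=\lambda$, and with $\alpha=0$ and the zero vector for $\mu>\lambda$. Put
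$$f_t^\lambda=\phi_t(\langle\mathbf u,\mathbf x_t\rangle),\qquad f_t^\mu=\phi_t(p_t^{\mu/2})\ \text{ for }\mu>\lambda,$$
$$E_t=\sum_{\mu\in A_t}(c_t\wedge\mu)\big(\phi_t(p_t^\mu)-f_t^\mu\big).$$
Summing the resulting inequalities over the levels gives
$$\sum_{t>s}E_t\le\frac\lambda2(C+1)+\sum_{t>s}\sum_{\mu\ge\lambda}\frac{(c_t\wedge\mu)^2}\mu.\tag{6}$$

*The right side of (6).* We claim that for every $c>0$,
$$\sum_{\mu\ge\lambda}\frac{(c\wedge\mu)^2}\mu\le2g_\lambda(c)+(c-\lambda)_+.\tag{7}$$
If $c\le\lambda$, both sides equal $2c^2/\lambda$. Otherwise let $\sigma$ be the level in $[c,2c)$. The left side is $\sigma-\lambda+2c^2/\sigma$. Since $(\sigma-c)(\sigma-2c)\le0$, this is at most $3c-\lambda$, which is the right side.

*The left side of (6).* Fix $t>s$, and suppose that $A_t=\{\nu,2\nu,\dots,\kappa\}$ is nonempty. Summing by parts and using $\phi_t(p_t^\mu)\le2$,
$$\begin{aligned}E_t&=c_t\phi_t(p_t)-\sum_{\nu\le\mu<\kappa}\big((c_t\wedge2\mu)-(c_t\wedge\mu)\big)\phi_t(p_t^\mu)-(c_t\wedge\nu)f_t^\nu\\&\ge c_t\phi_t(p_t)-2(c_t-\nu)_+-(c_t\wedge\nu)f_t^\nu .\end{aligned}$$
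If $\lambda\in A_t$, then $\nu=\lambda$, and therefore
$$c_t\big(\phi_t(p_t)-f_t^\lambda\big)\le E_t+2(c_t-\lambda)_+.\tag{8}$$

If $\lambda\notin A_t$, then either $\nu>\lambda$ and $f_t^\nu\le2$, or $A_t$ is empty and $E_t=0$. In both cases $E_t\ge c_t\phi_t(p_t)-2c_t$. So (8) holds with an extra $2\lambda$ on the right.

There are few rounds of this second kind. If $t>s$ and $\lambda\notin A_t$, then $\lambda\notin\Lambda_j$ for some $j\ge t$. Since $\lambda<2H_t\le2H_j$, this means that $\lambda<H_j/(4j)$, and so $t<H_N/(4\lambda)$. The extra terms thus add up to at most $H_N/2$.

Summing over $t>s$ and applying (6) and (7) proves the lemma. ∎

**Theorem 5** *For every $S$ and every $\mathbf u$, the CP satisfies*
$$Loss(S)-\sum_{t\in M}c_t\phi_t(\langle\mathbf u,\mathbf x_t\rangle)\le\min\Big\{\sqrt{c_{max}C\,Loss(S)},\ \ \Big(2C\sum_{t\in M}c_t^2\Big)^{1/2},\ \ 10K_C(\mathbf c_M)\Big\}.$$

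**Proof:** Let $F_j=\sum_{t\le j}c_t(1-\phi_t(\langle\mathbf u,\mathbf x_t\rangle))$, so that the left side is $F_N$. Since $1-\phi_t(q)\le y_tq$,
$$F_j\le\langle\mathbf u,\mathbf w_j\rangle\le\sqrt{CP_j}.\tag{9}$$
The first two bounds now follow from Lemma 2(a).

We turn to the third. If $C\le6$, then $F_N\le\sqrt{2CV_N}\le\sqrt{12}\,K_C$ by Lemma 1(a). If $C\ge N$, then $F_N\le B_N=K_C$.

So assume $6<C<N$. Take $\tau$ from Lemma 1(c), let $\lambda$ be the level in $[2\tau,4\tau)$, and let $s$ be as in Lemma 4. We split
$$F_N=F_s+\sum_{t>s}c_t\big(1-\phi_t(p_t)\big)+\sum_{t>s}c_t\big(\phi_t(p_t)-\phi_t(\langle\mathbf u,\mathbf x_t\rangle)\big).$$

For $t\le s$ we have $c_t\le\lambda/2<2\tau$, and so $c_t^2\le2\tau g_\tau(c_t)$. By (9) and Lemma 2(a),
$$F_s\le\Big(4\tau C\sum_{t\le s}g_\tau(c_t)\Big)^{1/2}\le\frac{\tau C}2+2\sum_{t\le s}g_\tau(c_t).$$

For $t>s$ we have $H_t>\lambda/2\ge\tau$. By Lemma 2(b), the second term is at most $3X(\tau)+\frac32H_N+\tau$.

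By Lemma 4 and $\tau\le\lambda<4\tau$, the third term is at most
$$2\tau C+2\tau+2\sum_{t>s}g_\tau(c_t)+3Y(\tau)+\tfrac12H_N .$$

Adding the three bounds and using $3\tau\le\tau C/2$, we get
$$F_N\le3\big(\tau C+Y(\tau)\big)+5X(\tau)+2H_N=8X(\tau)+2H_N\le10K_C,$$
by parts (c) and (a) of Lemma 1. ∎

**Proof of Theorem 2:** The first bound is immediate from Theorem 5. For the second, let $Z=Loss(S)$. Theorem 5 and Lemma 1(b) give $Z\le L+\sqrt{\Gamma Z}$. Solving this quadratic inequality gives
$$\sqrt Z\le\tfrac12\big(\sqrt\Gamma+\sqrt{\Gamma+4L}\big)\le\sqrt\Gamma+\sqrt L .$$
Substituting back yields $Z\le L+\Gamma+\sqrt{L\Gamma}$. ∎

Like Theorem 1, these bounds use the instance norms only through $R$. When the norms vary widely, (1) can therefore be smaller.

In that case one can run a separate copy of the CP for each range $(2^{j-1},2^j]$ of norms. If the instances are nonzero and $k$ ranges occur, the excess cost is at most
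$$20\sqrt k\,\max\Big\{\sum_{t\in M}z_tc_t:\ 0\le z_t\le1,\ \sum_{t\in M}\frac{z_t^2}{\|\mathbf x_t\|^2}\le\|\mathbf u\|^2\Big\}.$$
To see this, apply Theorem 2 to each copy, concatenate the $k$ maximizing vectors $z$, and divide by $2\sqrt k$ to get a feasible vector. By Cauchy–Schwarz, this maximum is at most the right side of (1).

## 4 Importance weighted multiclass classification

We use the setting of Section 2.2. The scores $q^\mu,p^\mu,p,b$ now lie in $\mathbb R^{\mathcal Y}$. In the prediction steps we replace $\|\mathbf x\|$ by $|\mathbf x|$ and each inner product $\langle\mathbf v,\mathbf x\rangle$ by $\mathbf v[\mathbf x]$. We define
$$\mathrm{clip}(q)_r=\max\Big\{q_r-\max_{r'}q_{r'},\ -1\Big\}.$$
The prediction $\hat y$ is a label maximizing $\mathbf w[\mathbf x]/\bar\rho^2+\beta b$.

For a rival label $r\ne y$, let
$$\Delta_r=\Phi(\mathbf x,y)-\Phi(\mathbf x,r),\qquad\delta_r(q)=q_y-q_r .$$
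In the update steps we replace $y\mathbf x$ by $\Delta_r$, and the product of $y$ with a score $q$ by $\delta_r(q)$. Step 5 uses the rival $r=\hat y$. In step 6, level $\mu$ uses a rival $r\ne y$ that maximizes $q_r^\mu$.

**Theorem 6** *Theorems 2 and 5 hold for the multiclass CP, with the same constants and with $\phi_t$, $L(\mathbf u)$, $R$, and $C$ as in Section 2.2.*

**Proof:** The map $\delta_r$ is linear, and $\delta_r(\mathbf v[\mathbf x_t])=\langle\mathbf v,\Delta_r\rangle$. After the replacements above, Section 3.2 uses labels and scores only through these identities and the following four facts.

1. *Clipping fixes the zero score and every clipped score, and $\phi_t(\mathrm{clip}(q))=\min\{\phi_t(q),2\}$.* A clipped vector has entries in $[-1,0]$ and maximum $0$, so it is fixed. Clipping truncates the gap $q_{y_t}-\max_{r\ne y_t}q_r$ to $[-1,1]$, which gives the identity.
2. *$\|\Delta_r\|\le\rho_t$, and $|\delta_r(p)|\le1$ for every clipped score $p$.* Both follow from the definitions. They are used in (2)–(5) and in the bound on $\Psi_t$.
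3. *$\phi_t(q)\ge1-\delta_r(q)$ for every $q$ and every rival $r$. Equality holds for $q=q_t^\mu$ and the rival of level $\mu$ whenever $\phi_t(q_t^\mu)>0$.* This follows from the definition of $\phi_t$. It is used in Lemma 2(b), Lemma 3, and (9).
4. *On a mistake, $\delta_{\hat y_t}\big(\mathbf w_{t-1}[\mathbf x_t]/\rho_t^2+\beta_{t-1}b_t\big)\le0$.* This holds because $\hat y_t$ has the largest score, and it gives (2).

Lemma 2 and (9) involve only the rival $\hat y_t$, and Lemma 3 involves only the rival of level $\mu$. Their conclusions mention no rival. Hence Lemma 4 and the two theorems follow as before. ∎

This improves the multiclass bound of [14] in the same way that Theorem 2 improves Theorem 1.

## 5 Lower bounds

Against a deterministic algorithm, we always choose the label opposite to the prediction, so that every round is a mistake. If also $|\langle\mathbf u,\mathbf x_t\rangle|\le1$ for all $t$, the excess cost equals
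$$\sum_tc_ty_t\langle\mathbf u,\mathbf x_t\rangle.\tag{10}$$

**Proof of Theorem 3:** (a) Let $z$ attain $K_C(\mathbf c)$. Present $\mathbf x_t=\mathbf e_t$ and take $\mathbf u=\sum_tz_ty_t\mathbf e_t$. Then $R=1$, $\|\mathbf u\|^2\le C$, and (10) equals $K_C(\mathbf c)$.

For the matching upper bound, suppose first that $C$ is at least the number of positive weights. Then $K_C(\mathbf c)=\sum_tc_t$, and any algorithm will do. Otherwise apply Lemma 1(c) to the positive entries of $\mathbf c$, and run the IWP with weights $c_t\wedge\tau$. Its final vector has $\|\mathbf w\|^2\le R^2\sum_t(c_t\wedge\tau)^2=R^2C\tau^2$. Since $1-\phi_t(q)=\min\{1,y_tq\}$, its excess cost is at most
$$\sum_t(c_t-\tau)_++\langle\mathbf u,\mathbf w\rangle\le\sum_t(c_t-\tau)_++\tau C\le K_C(\mathbf c).$$

(b) We use a grouping argument of Montgomery-Smith [13]. Let $z$ attain $K_C(\mathbf c)$. Scan the rounds in order, and close a group as soon as its sum of $z_t^2$ reaches 1. If $C$ groups have been closed, all remaining $z_t$ are zero and we add those rounds to the last group. Otherwise the remaining rounds form one more group.

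This gives at most $C$ groups $G$, each with $\sum_{t\in G}z_t^2\le2$. By Cauchy–Schwarz, $K_C(\mathbf c)\le\sqrt2\sum_G\|\mathbf c_G\|$.

Assign mutually orthogonal planes to the groups, and let $\mathbf s_G$ be the running sum of $c_ty_t\mathbf x_t$ over $G$. In a round of $G$, present a unit vector of its plane that is orthogonal to the current $\mathbf s_G$. At the end, $\|\mathbf s_G\|=\|\mathbf c_G\|$. Let $\mathbf u$ be the sum of $\mathbf s_G/\|\mathbf s_G\|$ over the groups with $\mathbf s_G\neq0$. Then $\|\mathbf u\|^2\le C$ and $|\langle\mathbf u,\mathbf x_t\rangle|\le1$, and (10) equals $\sum_G\|\mathbf c_G\|$.

(c) On the $C-1$ heaviest rounds (or on all rounds, if there are fewer), present distinct vectors from $\mathbf e_2,\dots,\mathbf e_C$ with independent uniformly random labels. On the other rounds present $\mathbf e_1$ with label $+1$. Some $\mathbf u$ with $\|\mathbf u\|^2\le C$ has $L(\mathbf u)=0$. Any algorithm has expected cost at least $W_{C-1}(\mathbf c)/2\ge W_C(\mathbf c)/4$, so this also holds for some fixed choice of the labels.

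(d) Present $\mathbf e_1$ and $\mathbf e_2$ with weights 3 and 1, and put $\mathbf f_i=y_i\mathbf e_i$. Then present the unit vector $\mathbf x_3=(5\mathbf f_1-12\mathbf f_2)/13$.

If $y_3=+1$, let $c_3=3$, and let $\mathbf u$ be the unit vector along $3\mathbf f_1+\mathbf f_2+3\mathbf x_3$. The excess cost is $\sqrt{19+18/13}$, while $K_1(\mathbf c)=\sqrt{19}$.

If $y_3=-1$, let $c_3=3/4$ and $\mathbf u=\mathbf f_1+\mathbf f_2$. The excess cost is $4+21/52$. Writing $\mathbf c=(\frac74,0,0)+(\frac54,1,\frac34)$ shows that
$$K_2(\mathbf c)\le\tfrac74+\sqrt2\cdot\tfrac54\sqrt2=\tfrac{17}4 .$$

In both cases the ratio exceeds $1.03$. ∎

The construction in (a) also applies to the multi-vector setting with any number of classes. Choose any label $y_t\ne\hat y_t$, and put $z_t/\sqrt2$ in coordinate $t$ of block $y_t$ of $\mathbf u$. Then $R^2\|\mathbf u\|^2\le C$ and the excess cost is $K_C(\mathbf c)/\sqrt2$. So Theorem 6 is also optimal up to an absolute constant.

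**Proof of Theorem 4:** Let $k\ge2$ be even. The first example is $((1,0),+1,k^2)$. It is followed by $k^3/2$ copies of $((-1/k,1/k),+1,1)$. Here $R=1$, and $\mathbf u=(1,k+1)$ has margin exactly 1 on every example. Thus $L=0$ and $C=1+(k+1)^2$, and the bound of Theorem 1 is $k^2C=\Theta(C^2)$.

The IWP errs on the first example. After $j$ further mistakes its vector is $(k^2-j/k,\ j/k)$. Its score on the repeated instance is then $(2j-k^3)/k^2$, which is negative for $j<k^3/2$. So it errs in every round and pays $k^2+k^3/2=\Theta(C^{3/2})$.

Finally, $W_C(\mathbf c)\le k^2+C\le2C$. By Theorem 2, the CP pays at most $200C$. ∎
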